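# Exact Group Privacy of Differentially Private-SGD with JL Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-SGD-JL of Bu et al. clips all the gradients in a batch using norm estimates from the same $r$ Gaussian projections. This algorithm and later randomized clipping methods have been analyzed for the addition or removal of one example. We ask which *group* of $k$ examples is the least private. With exact clipping, the triangle inequality shows that it is a group of identical gradients. With estimated norms, gradients that point in different directions get several chances to be underestimated, and the answer depends on $r$.

For $k=2$, which covers the replacement of one example, we show that identical gradients are the worst case if and only if $r\ge3$. For groups of every size, they are the worst case whenever $r$ is a multiple of $8$ or $r\ge72$. In these cases the exact group privacy curve of one step is the one-example curve with the noise scale divided by $k$. Keeping the projections secret does not improve this curve, even for $k=1$. The main tool is a sharp, dimension-free stochastic domination inequality, proved using a plank-type lemma, octonion multiplication and the isocapacitary inequality.

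## 1 Introduction

One person often contributes several examples to a training set. Protecting that person requires a privacy guarantee for groups of examples, and such guarantees for DP-SGD [1] are a standard route to user-level privacy [4, 7]. Groups also arise when each person has one example. If the batch size is fixed, changing an example removes one gradient from the sum and adds another.

**Definition 1.1 (Group privacy).** Two databases are *$k$-neighbors* if at most $k$ additions and removals in total turn one into the other. An algorithm $M$ is $(\varepsilon,\delta)$-DP for $k$-neighbors if $\Pr[M(D')\in A]\le e^\varepsilon\Pr[M(D)\in A]+\delta$ for all such $D,D'$ and all events $A$.

Bu et al. [3] speed up DP-SGD by estimating per-sample gradient norms from $r$ Johnson–Lindenstrauss (JL) projections. In units of the clipping norm, the sensitivity to one example is then bounded by the random variable
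$$Z_r=\sqrt r/\chi_r,$$
where $\chi_r$ is the length of a standard Gaussian vector in $\mathbb R^r$. A group of $k$ identical large gradients has sensitivity $kZ_r$. Can another group do worse? Spreading the gradients out shortens their sum. It also makes it likelier that one of them lies near the kernel of the projections and is clipped too little. The available approaches do not weigh these two effects against each other.

- **One-example analyses.** Bu et al. [3] obtain an $f$-DP guarantee by revealing the projections to the adversary. Ullah et al. [13] and Zhang [14] extend this method to sketches of matrix gradients. All three treat one added or removed example. Bu et al. suggest that the true privacy may be much better than their bound, and Zhang notes that revealing the estimate can be conservative.
- **Generic group privacy.** Any $f$-DP guarantee can be iterated $k$ times [5]. This is exact for the Gaussian mechanism. For DP-SGD-JL it overstates $\varepsilon$ exponentially, already for $k=2$ (Remark 3.2).
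- **Triangle inequality.** The group sensitivity is at most a sum of $k$ dependent copies of $Z_r$. A union bound then controls its tail at the cost of a factor $k$ in probability. For $r\ge2$ the sum has the same finite mean as $kZ_r$, so $kZ_r$ cannot dominate it stochastically unless their laws coincide.
- **Mixtures of Gaussians.** Ganesh [7] and Charles et al. [4] give tight group accountants for DP-SGD. These require a deterministic bound on each clipped gradient.

| Approach | JL clipping | Groups | Exact group curve for one step |
|---|---|---|---|
| One-example analyses | yes | no | no |
| Generic group privacy | yes | yes | no |
| Triangle inequality | yes | yes | no |
| Mixtures of Gaussians | no | yes | with exact clipping |
| This paper | yes | yes | for the $(r,k)$ below |

*Table 1: Methods for analyzing group privacy.*

### 1.1 Our Contributions and Techniques

Call $(r,k)$ **admissible** if $k=1$, or $k=2$ and $r\ge3$, or $r$ is a multiple of $8$, or $r\ge72$.

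- For admissible $(r,k)$, the sensitivity of any $k$ gradients in any dimension is stochastically dominated by $kZ_r$ (Theorem 3.1). The same holds for every $r\ge4$ if the gradients have nonnegative inner products.
- This determines the exact group privacy of one step and of full-batch training. It also gives accountants for Poisson sampling and for fixed-size batches (Theorem 3.2).
- The matching lower bound holds when the projections are secret, because other examples can write the norm estimates into the output (Lemma 3.1). Without subsampling, the analysis of [3] therefore cannot be improved in the worst case.
- For $r\le2$, identical gradients are not the worst case for any $k\ge2$, at any noise scale or value of $\varepsilon$ (Proposition 3.4).

The idea is to condition on all but $r$ of the Gaussian degrees of freedom, so that the norm estimates become distances from one Gaussian point $X\in\mathbb R^r$ to fixed points. A power of the sensitivity is then bounded by the potential at $X$ of charges at those points. By the isocapacitary inequality, this potential is stochastically largest when all the charges sit at the origin.

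The difficulty is to choose the degrees of freedom without losing a constant. For gradients with nonnegative inner products, one direction in parameter space suffices. For arbitrary gradients we select eight directions by a variational argument and combine them using octonions.

We do not settle arbitrary groups of $k\ge3$ gradients when $3\le r\le71$ and $8\nmid r$. For such $r>8$, our bound holds after giving up at most seven projections.

## 2 DP-SGD-JL and Its Group Sensitivity

### 2.1 Algorithm

We scale the clipping norm to $1$. Each iteration of DP-SGD-JL applies the following subroutine $M$ to the per-sample gradients in the batch.

> **Algorithm 1 (one step of DP-SGD-JL [3]).**
> **Input:** a finite multiset $D\subset\mathbb R^d$, noise scale $\sigma>0$, JL dimension $r$.
> 1. Draw $V\in\mathbb R^{r\times d}$ with independent $\mathcal N(0,1)$ entries.
> 2. For $g\in D$, put $c_V(g)=\min\{1,\sqrt r/\|Vg\|\}\,g$.
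> 3. Output $M(D)=\sum_{g\in D}c_V(g)+\sigma\,\mathcal N(0,I_d)$.

Training runs $T$ iterations with fresh randomness and releases all the iterates. Each update is a fixed nonzero multiple of the output of $M$.

### 2.2 Group sensitivity

Let $D,D'$ differ by $k$ additions and removals. Let $g_1,\dots,g_k$ list the added vectors and the negatives of the removed vectors. Zero vectors contribute nothing, so we assume $g_i\ne0$. Since $c_V$ is odd, the two clipped sums differ by
$$\Delta=\sum_{i=1}^k c_V(g_i).$$
Write $\mathbb E_i$ for the average over $i\in[k]$, and define
$$S=\max\Big\{\|\mathbb E_i\, w_ig_i\|\ :\ 0\le w_i\le 1/\|Vg_i\|\text{ for all }i\Big\}.$$
Then
$$\|\Delta\|\le k\sqrt r\,S. \tag{1}$$
Multiplying any $g_i$ by a positive constant leaves $S$ unchanged.

We write $U\le_{\rm st}U'$ if $\Pr[U>t]\le\Pr[U'>t]$ for all $t$. Our goal is to show $S\le_{\rm st}1/\chi_r$.

## 3 Privacy Analysis

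### 3.1 $f$-DP preliminaries

The tradeoff function $T(P\|Q)(\alpha)$ is the least type II error of a test of $P$ against $Q$ with type I error at most $\alpha$. An algorithm is $f$-DP for a neighboring relation if $T(M(D)\|M(D'))\ge f$ for all neighbors. We write $\mathrm{Id}(\alpha)=1-\alpha$, use $\otimes$ for the tradeoff function of a product experiment, and use $f^{**}$ for the greatest convex minorant of $f$. Let
$$H_\varepsilon(Q\|P)=\sup_A\,\big(Q(A)-e^\varepsilon P(A)\big).$$
Post-processing cannot increase $H_\varepsilon$.

**Proposition 3.1 (Duality [5]).** If $f=T(P\|Q)$ satisfies $f=f^{-1}$, then $f$-DP is equivalent to $(\varepsilon,H_\varepsilon(Q\|P))$-DP for all $\varepsilon\ge0$.

**Proposition 3.2 (Composition and subsampling [5]).**

1. Fix an ordered pair of databases. If each of $T$ adaptive steps has tradeoff function at least $f$ given any history, then the whole run has tradeoff function at least $f^{\otimes T}$.
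2. Suppose an algorithm is $f$-DP for the replacement of one example. Running it on a uniformly random subset containing a fraction $p$ of the examples is $C_p(f)$-DP for replacement. Here $C_p(f)=\min\{\tilde f,\tilde f^{-1}\}^{**}$ and $\tilde f=pf+(1-p)\mathrm{Id}$.

For two Gaussians with identity covariance and means at distance $s$, the divergence $H_\varepsilon$ in either order is
$$h_\varepsilon(s)=\Phi\Big(\frac s2-\frac\varepsilon s\Big)-e^\varepsilon\,\Phi\Big(-\frac s2-\frac\varepsilon s\Big),$$
where $\Phi$ is the standard Gaussian CDF. Its derivative is $h_\varepsilon'(s)=\Phi'(s/2-\varepsilon/s)\in(0,1)$. Define
$$f_k=T\big(Z_r,\mathcal N(0,1)\,\big\|\,Z_r,\mathcal N(kZ_r/\sigma,1)\big),\qquad \delta_k(\varepsilon)=\mathbb E\,h_\varepsilon(kZ_r/\sigma).$$
Thus $f_0=\mathrm{Id}$, and $f_1$ is the curve of Bu et al. The reflection $x\mapsto kZ_r/\sigma-x$ shows that $f_k=f_k^{-1}$. Hence $f_k$-DP is the same as $(\varepsilon,\delta_k(\varepsilon))$-DP for all $\varepsilon\ge0$.

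### 3.2 The law of the sensitivity determines privacy

**Lemma 3.1.** For $D,D',\Delta$ as in Section 2.2 and every $\varepsilon\ge0$,
$$\sup_W\,H_\varepsilon\big(M(D'\cup W)\,\|\,M(D\cup W)\big)=\mathbb E\,h_\varepsilon(\|\Delta\|/\sigma),$$
where $W$ ranges over finite multisets. If $V$ is published, the divergence equals the right side for every $W$.

*Proof.* Given $V$, the outputs are Gaussians whose means differ by $\Delta$. This proves the second claim, and post-processing gives the upper bound in the first.

For the lower bound, first put the negatives of all vectors of $D$ into $W$. The two clipped sums become $0$ and $\Delta$. For a unit vector $u$, let $Z(u)=\sqrt r/\|Vu\|$. Then $c_V(Lu)=\min\{L,Z(u)\}\,u$ for $L>0$.

Fix $\eta>0$. List as $(u_m,L_m)$, $m=1,\dots,m_0$, all pairs in which $u$ is one of the $g_i/\|g_i\|$ and $L\le\max_i\|g_i\|$ is a positive multiple of $\eta$. Put $\xi_m=\mathbf 1\{Z(u_m)>L_m\}$. These bits determine each $c_V(g_i)$ to within $\eta$. So there is a function $\Delta_\xi$ of the bits with $\|\Delta-\Delta_\xi\|\le k\eta$.

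For an integer $n\ge3$ and each $m$, add to $W$ exactly $n^{m+1}$ copies of each of the vectors $(L_m+1/n)u_m$ and $-L_mu_m$. Unless $L_m<Z(u_m)<L_m+1/n$, their clipped sum is $n^m\xi_mu_m$. Therefore, with probability $1-o(1)$ as $n\to\infty$, the added vectors contribute $\sum_m n^m\xi_mu_m$.

Different bit strings give points at distance at least $n/2$. Also, $\Delta$ is bounded and the law of the noise does not depend on $n$. Rounding the output to the nearest of these points thus recovers $\xi$, with probability $1-o(1)$ under either input. Subtracting that point yields two laws that converge in total variation to those of
$$(\xi,\ \sigma\mathcal N(0,I_d))\qquad\text{and}\qquad(\xi,\ \Delta+\sigma\mathcal N(0,I_d)).$$
Replacing $\Delta$ by $\Delta_\xi$ changes the second law by at most $k\eta/\sigma$ in total variation. After this replacement the divergence is
$$\mathbb E\,h_\varepsilon(\|\Delta_\xi\|/\sigma)\ge\mathbb E\,h_\varepsilon(\|\Delta\|/\sigma)-k\eta/\sigma.$$
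Let $n\to\infty$ and then $\eta\to0$. ∎

### 3.3 Two geometric lemmas

For $n\ge3$, the capacity of a compact set $K\subset\mathbb R^n$ is the supremum of $\nu(K)$ over measures $\nu$ on $K$ such that $\int\|x-y\|^{2-n}d\nu(y)\le1$ for all $x$. A ball of radius $R$ has capacity $R^{n-2}$.

**Proposition 3.3 (Isocapacitary inequality of Poincaré, Faber and Szegő; see [8, Chapter 11]).** Among compact sets of a given volume, a ball has the least capacity.

**Lemma 3.2.** Let $n\ge3$, $X\sim\mathcal N(0,I_n)$ and $x_1,\dots,x_k\in\mathbb R^n$. Let $K_i(\rho)=c_i(\rho^2+\tau_i^2)^{-\gamma/2}$, where $c_i>0$, $\tau_i\ge0$ and $0<\gamma\le n-2$. Then
$$\sum_iK_i(\|X-x_i\|)\ \le_{\rm st}\ \sum_iK_i(\|X\|).$$

*Proof.* Fix a level $L>0$. If $\sum_iK_i(0+)\le L$, neither side exceeds $L$. Otherwise let $R>0$ solve $\sum_iK_i(R)=L$. The right side exceeds $L$ exactly when $\|X\|<R$.

The derivative of $K_i$ with respect to the variable $\rho^{2-n}$ is
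$$\frac{\gamma c_i}{n-2}\,\rho^n(\rho^2+\tau_i^2)^{-(\gamma+2)/2}.$$
This is positive, and it is nondecreasing in $\rho$ because $\gamma+2\le n$. So $K_i$ is an increasing concave function of $\rho^{2-n}$. Its tangent at $\rho=R$ gives
$$K_i(\rho)\le K_i(R)+a_i(\rho^{2-n}-R^{2-n})\qquad\text{with }a_i>0.$$
Hence the left side can exceed $L$ only if $X$ lies in
$$\Omega=\{x:U(x)>R^{2-n}\},\qquad U(x)=\frac{\sum_ia_i\|x-x_i\|^{2-n}}{\sum_ia_i}.$$

Let $K\subset\Omega$ be compact, and let $\nu$ be a measure allowed in the definition of its capacity. Then $R^{2-n}\nu(K)\le\int U\,d\nu\le1$. So $K$ has capacity at most $R^{n-2}$. By Proposition 3.3, $\Omega$ has at most the volume of a ball of radius $R$. Among sets of that volume, the centered ball has the largest Gaussian measure. ∎

The next lemma selects the eight directions. Maximizing a product of linear forms is a method from the theory of plank problems, used for example in Ortega-Moreno's proof [10] of Ball's complex plank theorem [2]. Summing second-order conditions over the rows of a low-rank maximizer is familiar from semidefinite programming [9]. Our objective also contains an asymmetric term, which lets us use the nonnegativity of the clipping weights.

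**Lemma 3.3.** For any nonzero $g_1,\dots,g_k\in\mathbb R^d$, there is $Y\in\mathbb R^{8\times d}$ with $\|Y\|_F=1$ and all $Yg_i\neq0$ such that the following holds. Let $y$ be the first row of $Y$, and put
$$\hat g_i=\frac{g_i}{\|Yg_i\|},\qquad s_i=\langle\hat g_i,y\rangle,\qquad\lambda_i=\frac{3-s_i}2\in[1,2],\qquad b_i=\frac{\lambda_i}{\sum_m\lambda_m}.$$
Then for all $w_1,\dots,w_k\ge0$,
$$\|\mathbb E_i\,w_i\hat g_i\|^6\le\sum_ib_i\,(w_i^2/\lambda_i)^3. \tag{2}$$

*Proof.* For $x\in\mathbb R^8$, let $\psi(x)=\frac12\log\|x\|+\frac12\log(\|x\|+x_1)$. Consider
$$F(Y)=\mathbb E_i\,\psi(Yg_i)-\tfrac12\|Y\|_F^2 .$$
This function is continuous with values in $[-\infty,\infty)$, is finite for generic $Y$, and tends to $-\infty$ as $\|Y\|_F\to\infty$. Let $Y$ be a maximizer. Then $\psi$ is smooth near each $Yg_i$.

We have $\psi(cx)=\psi(x)+\log c$ for $c>0$, so optimality under scaling gives $\|Y\|_F=1$. For the same reason, replacing each $g_i$ by the fixed vector $\hat g_i$ changes $F$ only by a constant. We make this replacement.

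At a unit vector $x$ with $x_1=s>-1$, direct differentiation gives
$$\partial_1\psi=\frac{1+s}2,\qquad\sum_{m=2}^8\partial_m^2\psi=\frac12\Big(5+2s^2+s+\frac5{1+s}\Big).$$
Since $1/(1+s)\ge(3-s)/4$, the last expression is at least $\frac12(\frac{35}4+2s^2-\frac s4)\ge\frac{17}4$.

Put $\mu_i=(1+s_i)/2$. The first-order condition in the first row is
$$y=\mathbb E_i\,\mu_i\hat g_i. \tag{3}$$
Perturbing row $m$ in a direction $u$ gives the second-order condition
$$\mathbb E_i\,\langle\hat g_i,u\rangle^2\,\partial_m^2\psi(Y\hat g_i)\le\|u\|^2.$$
Summing over $m=2,\dots,8$ yields $\mathbb E_i\langle\hat g_i,u\rangle^2\le\frac{28}{17}\|u\|^2\le\frac53\|u\|^2$. By Cauchy–Schwarz,
$$\|\mathbb E_i\,v_i\hat g_i\|^2\le\tfrac53\,\mathbb E_i\,v_i^2\qquad\text{for all real }v_i. \tag{4}$$

By (3), $\mathbb E_iw_i\hat g_i=y+\mathbb E_i(w_i-\mu_i)\hat g_i$ and $\|y\|^2=\mathbb E_i\mu_is_i$. Expanding the square and using (4),
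$$\|\mathbb E_iw_i\hat g_i\|^2\le\mathbb E_i\Big[\mu_is_i+2s_i(w_i-\mu_i)+\tfrac53(w_i-\mu_i)^2\Big].$$
Write $\eta_i=(1-s_i)/2$, so that $\mu_i=1-\eta_i$ and $\lambda_i=1+\eta_i$. The inequality becomes
$$3\big(\|\mathbb E_iw_i\hat g_i\|^2-1\big)\le\mathbb E_i\big[5w_i^2-(4+2\eta_i)w_i-\lambda_i-\eta_i^2\big].$$
Now $4+2\eta_i\ge4\sqrt{\lambda_i}$. Since $w_i\ge0$, the AM–GM inequality for five terms gives $5w_i^2\le4\sqrt{\lambda_i}\,w_i+w_i^6/\lambda_i^2$. Therefore
$$3\big(\|\mathbb E_iw_i\hat g_i\|^2-1\big)\le\mathbb E_i\,\lambda_i\big[(w_i^2/\lambda_i)^3-1\big].$$
If the right side of (2) equals $1$, this bound is zero and (2) holds. The general case follows by homogeneity in $w$. ∎

### 3.4 Identical gradients maximize the sensitivity

**Theorem 3.1.** We have $S\le_{\rm st}1/\chi_r$, and hence $\|\Delta\|\le_{\rm st}kZ_r$, in each of the following cases:

1. $r$ is a multiple of $8$, or $r\ge72$;
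2. $r\ge4$ and $\langle g_i,g_m\rangle\ge0$ for all $i,m$;
3. $r\ge3$ and $k=2$.

*Proof.* The bound on $\|\Delta\|$ follows from the bound on $S$ by (1).

**Case 1.** Write $r=n+j$, where $8\mid n$ and $0\le j\le7$. Let $V'$ consist of the first $n$ rows of $V$, and let $V''$ consist of the rest. Take $Y$ from Lemma 3.3.

Octonion multiplication is a bilinear product on $\mathbb R^8$ with $\|a\cdot x\|=\|a\|\|x\|$. Let $a\in\mathbb R^8$ act on $\mathbb R^n$ by multiplying each block of eight coordinates. Define a linear map $E:\mathbb R^n\to\mathbb R^{n\times d}$ by
$$E(x)\,g=(Yg)\cdot x .$$
It is an isometry, since summing over the standard basis of $\mathbb R^d$ gives $\|E(x)\|_F^2=\|Y\|_F^2\|x\|^2=\|x\|^2$. Projecting $V'$ orthogonally onto the range of $E$, we obtain
$$V'=E(X)+V^\perp,$$
where $X\sim\mathcal N(0,I_n)$ is independent of $(V^\perp,V'')$.

Since $\|Y\hat g_i\|=1$, the map $x\mapsto E(x)\hat g_i$ is an orthogonal transformation of $\mathbb R^n$. Thus $\|V'\hat g_i\|=\|X-x_i\|$ for a point $x_i$ determined by $V^\perp$. Put $\tau_i=\|V''\hat g_i\|$. We apply (2), and then Lemma 3.2 with $\gamma=6\le n-2$, conditionally on $(V^\perp,V'')$:
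$$S^6\le\sum_i\frac{b_i}{\lambda_i^3(\|X-x_i\|^2+\tau_i^2)^3}\ \le_{\rm st}\ \sum_i\frac{b_i}{\lambda_i^3(\|X\|^2+\tau_i^2)^3}. \tag{5}$$
If $j=0$, the right side is at most $\|X\|^{-6}$, as required. If $j\ge1$ and $r\ge72$, the factors $\lambda_i$ compensate for the remaining rows. Lemma A.1 in the appendix proves this.

**Case 2.** Maximize $\mathbb E_i\log\langle g_i,y\rangle-\frac12\|y\|^2$ over the open cone on which all $\langle g_i,y\rangle>0$. The cone contains $\sum_ig_i$, and the objective tends to $-\infty$ at its boundary and at infinity. At the maximizer,
$$y=\mathbb E_i\,\hat g_i,\qquad\text{where now }\hat g_i=g_i/\langle g_i,y\rangle.$$
Taking the inner product with $y$ gives $\|y\|=1$.

The matrix $(\langle\hat g_i,\hat g_m\rangle/k)_{i,m}$ is symmetric, has nonnegative entries, and has row sums $\langle\hat g_i,y\rangle=1$. Using $2w_iw_m\le w_i^2+w_m^2$, we get $\|\mathbb E_iw_i\hat g_i\|^2\le\mathbb E_iw_i^2$. Therefore
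$$S^2\le\mathbb E_i\,\|Vy+V(\hat g_i-y)\|^{-2}.$$
The vectors $\hat g_i-y$ are orthogonal to $y$, so their images under $V$ are independent of $Vy\sim\mathcal N(0,I_r)$. Lemma 3.2 with $\gamma=2\le r-2$ completes this case.

**Case 3.** Take $g_1,g_2$ to be unit vectors. Put $c=|\langle g_1,g_2\rangle|$ and $A_i=\|Vg_i\|$. Then $S\le1/\rho(A_1,A_2)$, where
$$\rho(x_1,x_2)=\frac{2|x_1x_2|}{\sqrt{x_1^2+x_2^2+2cx_1x_2}},$$
with equality if $\langle g_1,g_2\rangle\ge0$. Changing the sign of $g_2$ leaves $A_2$ and $c$ unchanged. So Case 2 covers $r\ge4$.

Let $r=3$. We may assume $0<c<1$, since the endpoints follow by continuity. Let $\varphi_v$ be the $\mathcal N(0,v)$ density. The length of a $\mathcal N(m,vI_3)$ vector has density
$$\frac{x}{\|m\|}\big[\varphi_v(x-\|m\|)-\varphi_v(x+\|m\|)\big],\qquad x>0.$$
The variable $A_1$ has density $2a_1^2\varphi_1(a_1)$. Given $Vg_1$, the vector $Vg_2$ is $\mathcal N(cVg_1,(1-c^2)I_3)$. So $(A_1,A_2)$ has density
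$$\frac{2a_1a_2}c\,\varphi_1(a_1)\big[\varphi_{1-c^2}(a_2-ca_1)-\varphi_{1-c^2}(a_2+ca_1)\big].$$
Let $X_1,X_2$ be standard scalar Gaussians with correlation $c$. The density formula gives, for $R>0$,
$$\Pr[\rho(A_1,A_2)>R]=\frac1c\,\mathbb E\big[X_1X_2\mathbf 1\{\rho(|X_1|,|X_2|)>R\}\big]\ge\frac1c\,\mathbb E\big[X_1X_2\mathbf 1\{\rho(X_1,X_2)>R\}\big]. \tag{6}$$
For the inequality, the two indicators agree when $X_1X_2>0$, and the second is at least the first when $X_1X_2<0$.

Write $c=\cos\vartheta$ and $X_{1},X_2=\sqrt Q\cos(\theta\pm\vartheta/2)$, with $Q\sim\chi_2^2$ and $\theta$ an independent uniform angle. Put $z=e^{2\mathrm i\theta}$ and $\beta=z(z+c)/(1+cz)$, so that $|\beta|=1$. Then
$$X_1X_2=\frac Q2(c+\operatorname{Re}z),\qquad\rho(X_1,X_2)^2=\frac{Q\,(c+\operatorname{Re}z)^2}{|1+cz|^2}=\frac Q4|1+\beta|^2=\frac Q2(1+\operatorname{Re}\beta).$$

As a function of $z$, $\beta$ is analytic on the closed unit disc, and $\beta=cz+O(z^2)$. Hence, for integers $m\ge1$,
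$$\mathbb E\,\beta^m=0,\qquad\mathbb E[\beta^m\operatorname{Re}z]=\tfrac c2\,\mathbf 1\{m=1\}.$$
The first identity shows that $\beta$ is uniform on the circle, so $\rho(X_1,X_2)^2\sim\chi_1^2$. The second, together with its conjugate and $\mathbb E\operatorname{Re}z=0$, shows by comparing Fourier coefficients that $\mathbb E[\operatorname{Re}z\mid\beta]=c\operatorname{Re}\beta$. Therefore
$$\mathbb E[X_1X_2\mid Q,\beta]=c\,\rho(X_1,X_2)^2.$$
The right side of (6) is thus $\mathbb E[\chi_1^2\mathbf 1\{\chi_1>R\}]=\Pr[\chi_3>R]$. ∎

**Remark 3.1.** The closest earlier result is an identity for $r=1$ with *signed* denominators: $\|\mathbb E_i\,g_i/(Vg_i)\|$ has exactly the law of $1/\chi_1$. Drton and Xiao [6] proved it for $k=2$, and Pillai and Meng [11] proved it for all $k$. The fact that $\rho(X_1,X_2)^2\sim\chi_1^2$ in Case 3 is an instance. Clipping takes absolute values, which destroys the identity. Theorem 3.1 recovers it as an inequality when there are enough rows.

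Like that identity, Theorem 3.1 has a statistical consequence. For an independent $z\sim\mathcal N(0,I_d)$, the ratios $\sqrt r\langle z,g_i\rangle/\|Vg_i\|$ are the null $t$-statistics of $k$ correlated Gaussian variables. Given $V$, their average is centered Gaussian with standard deviation at most $\sqrt r\,S$. In Case 1, the average therefore has tails no larger than Student's $t_r$, for every correlation matrix.

### 3.5 Proof of privacy for groups

**Theorem 3.2.** Let $(r,k)$ be admissible.

1. Algorithm 1 is $f_k$-DP for $k$-neighbors, even if $V$ is published. For every $\varepsilon\ge0$, the least valid $\delta$ is exactly $\delta_k(\varepsilon)$, even if $V$ is secret.
2. Suppose training includes each example in each batch independently with probability $p$. For the addition or removal of a group of $k$ examples, it is $\min\{f_{k,p}^{\otimes T},(f_{k,p}^{\otimes T})^{-1}\}^{**}$-DP, where
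$$f_{k,p}=\sum_{\ell=0}^k\binom k\ell p^\ell(1-p)^{k-\ell}f_\ell .$$
For $p=1$ this guarantee is $f_k^{\otimes T}$, which is optimal in the worst case over losses and databases.
3. For every $r\ge3$, training with uniformly sampled batches of size $B$ from $N$ examples is $C_{B/N}(f_2)^{\otimes T}$-DP for the replacement of one example.

*Proof.* For part 1, suppose the inputs differ in $\ell\le k$ nonzero vectors. Then $\|\Delta\|\le_{\rm st}\ell Z_r$. This is immediate for $\ell\le1$ and follows from Theorem 3.1 otherwise. Since $h_\varepsilon$ is increasing, Lemma 3.1 and Proposition 3.1 give $f_\ell$-DP, and hence $f_k$-DP. For optimality, take every $g_i=Lu$ with $u$ a unit vector. Then $\|\Delta\|$ has the law of $k\min\{L,Z_r\}$. Apply the lower bound of Lemma 3.1 and let $L\to\infty$.

For part 2, fix a history. Let $P$ be the law of the next output without the group. Let $Q_A$ be its law with the group, given that exactly the members in $A$ are sampled. Reveal which of the other examples are sampled, and average the divergence bound of part 1 over this choice. This gives $T(P\|Q_A)\ge f_{|A|}$.

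The law with the group is $\sum_Ap^{|A|}(1-p)^{k-|A|}Q_A$. The type II error of a fixed test is linear in this mixture, so the step has tradeoff function at least $f_{k,p}$. Proposition 3.2(1) gives $f_{k,p}^{\otimes T}$ for this order of the databases, and its inverse for the other order.

For optimality at $p=1$, use linear losses whose gradients are the vectors from the lower bound in part 1. The steps are then independent. The decoding in Lemma 3.1 applies to each step, and its total variation errors add over the $T$ steps. In the limit, the divergence is that of the $T$-fold product of the pair defining $f_k$.

For part 3, replacing one vector produces a $2$-neighbor. Apply part 1 with $k=2$ and both parts of Proposition 3.2. ∎

For $k=1$, part 2 is the guarantee of [3]. If $Z_r$ is replaced by the constant $1$, the same threshold test is optimal for every $\ell$, and part 2 becomes the tight mixture-of-Gaussians bound of [7].

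**Remark 3.2.** Generic group privacy [5] bounds the power of a level-$\alpha$ test on $2$-neighbors by $\pi(\pi(\alpha))$, where $\pi=1-f_1$. Fix $r$ and $\sigma$. The test that rejects above $\sqrt{2\log(1/\alpha)}$ shows that, as $\alpha\to0$,
$$\pi(\alpha)\ge\tfrac12\Pr\big[Z_r\ge\sigma\sqrt{2\log(1/\alpha)}\big]=\Omega\big((\log(1/\alpha))^{-r/2}\big).$$
Taking $\alpha=e^{-2\varepsilon}$, the generic bound cannot certify a $\delta$ below
$$\pi(\pi(\alpha))-e^{\varepsilon}\alpha=\Omega\big((\log\varepsilon)^{-r/2}\big).$$
In contrast,
$$\delta_2(\varepsilon)\le\Pr[2Z_r>\sigma\sqrt\varepsilon]+\Phi(-\sqrt\varepsilon/2)=O(\varepsilon^{-r/2}).$$
So for $r\ge3$ the true $\varepsilon$ is $O(\delta^{-2/r})$, while the generic bound needs $\exp(\Omega(\delta^{-2/r}))$.

### 3.6 Effect of JL dimension on group privacy

The threshold $r=3$ in Theorem 3.1 is sharp. As in Stein's phenomenon [12], the reason is that $1/\|x\|$ is superharmonic only in three or more dimensions.

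**Proposition 3.4.** Let $r\in\{1,2\}$, $d\ge2$ and $k\ge2$. For every $\sigma>0$ and $\varepsilon\ge0$, Algorithm 1 is not $(\varepsilon,\delta_k(\varepsilon))$-DP for $k$-neighbors. For $k=2$, this failure occurs for the replacement of one vector.

*Proof.* Let $e,e'$ be orthonormal, and put $X=Ve$ and $X'=Ve'$. Take $g_1,g_2=L(e\pm\eta e')$ and $g_i=Le$ for $i\ge3$. For $k=2$, these arise from replacing $-g_2$ by $g_1$. Let $L\to\infty$ and keep only the component of $\Delta$ along $e$. By Lemma 3.1, the least valid $\delta$ is at least $\mathbb E\,F(X,\eta X')$, where
$$F(x,x')=h_\varepsilon\Big(\frac{\sqrt r}\sigma\Big(\frac1{\|x+x'\|}+\frac1{\|x-x'\|}+\frac{k-2}{\|x\|}\Big)\Big).$$
Every derivative of $h_\varepsilon$ is bounded near zero and decays faster than any power at infinity. So $F$ extends to a smooth function with bounded derivatives of every order. It is even in $x'$, and the Laplacian of $1/\|x\|$ in $\mathbb R^r$ is $(3-r)/\|x\|^3$. Taylor expansion gives
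$$\mathbb E\,F(X,\eta X')=\delta_k(\varepsilon)+\eta^2(3-r)\,\frac{\sqrt r}\sigma\,\mathbb E\Big[h_\varepsilon'\Big(\frac{k\sqrt r}{\sigma\|X\|}\Big)\frac1{\|X\|^3}\Big]+O(\eta^3).$$
This exceeds $\delta_k(\varepsilon)$ for small $\eta>0$. ∎

For any $r\ge8$, discarding rows of $V$ can only increase $S$. Hence the upper bounds in Theorem 3.2 hold for every $k$ with $Z_r$ replaced by $\sqrt r/\chi_{8\lfloor r/8\rfloor}$. We conjecture that no such rounding is needed, and that $S\le_{\rm st}1/\chi_r$ for all $k$ and all $r\ge3$.

We do not claim that the subsampled bounds are tight. The construction in Lemma 3.1 relies on exact cancellation among very many examples, and subsampling disturbs that cancellation. Whether secret projections help when $p<1$ remains open.

## A JL Dimensions That Are Not Multiples of Eight

We keep the notation of Case 1 of Theorem 3.1. Assume $r\ge72$ and $1\le j\le7$, and put $q=n/2\ge36$.

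**Lemma A.1.** The right side of (5) is stochastically dominated by $\chi_r^{-6}$.

*Proof.* Fix $t>0$ and let $t_i=t/\lambda_i$. The right side of (5) exceeds $t^{-3}$ exactly when $\|X\|^2<A$, where $A=A(V'')$ solves
$$\sum_ib_i\Big(\frac{t_i}{A+\tau_i^2}\Big)^3=1.$$
If there is no positive solution, we set $A=0$. In either case $A\le t\le2t_i$ for all $i$. We must show that $\Pr[\|X\|^2<A]\le\Pr[\chi_r^2<t]$.

**Step 1: bounding $A^q$ by an average.** For $0<a\le2$ and $u\le1-a$, we claim that
$$(1-u)^{-3}-1\le\frac{3a}q\big((1+u/a)_+^q-1\big). \tag{7}$$
Both sides vanish at $u=0$. Their derivatives are $3(1-u)^{-4}$ and $3(1+u/a)_+^{q-1}$. For $0\le u\le1-a$, the second is at least the first, because $1+u/a\ge1/(1-u)\ge1$. For all $u\le0$, the second is at most the first, because
$$(1+u/a)_+^{q-1}\le e^{4u}\le(1-u)^{-4}.$$
Integrating from $0$ proves (7).

If $A>0$, apply (7) with $a=A/t_i$ and $u=1-(A+\tau_i^2)/t_i$, and sum with weights $b_i$. The left sides sum to zero. We obtain
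$$A^q\le\sum_ib_i'\,(t_i-\tau_i^2)_+^q, \tag{8}$$
where $b'$ is the nonrandom probability vector proportional to $(b_i\lambda_i)_i$. Inequality (8) also holds when $A=0$.

**Step 2: reducing to one gradient.** Let $G(v)=\Pr[\|X\|^{2q}<v]$. Its derivative is a constant multiple of $\exp(-v^{1/q}/2)$, so $G$ is increasing and concave.

Choose a unit vector $e$ with $y=\|y\|e$. Put $\zeta=V''e\sim\mathcal N(0,I_j)$ and $v_0=(t-\|\zeta\|^2)_+^q$. Then
$$\Pr[\|X\|^2<A]=\mathbb E\,G(A^q),\qquad\Pr[\chi_r^2<t]=\mathbb E\,G(v_0).$$
Concavity gives $G(A^q)\le G(v_0)+G'(v_0)(A^q-v_0)$. By (8), it suffices to prove for each $i$ that
$$\mathbb E\big[G'(v_0)(t_i-\tau_i^2)_+^q\big]\le\mathbb E\big[G'(v_0)\,v_0\big]. \tag{9}$$

The product of $G'(v_0)$ and the density of $\zeta$ is a constant multiple of
$$\omega(\zeta)=\min\big\{1,\exp\big((t-\|\zeta\|^2)/2\big)\big\}.$$
Write $V''\hat g_i=\alpha\zeta+\alpha'\zeta'$, where $\alpha=\langle\hat g_i,e\rangle$ and $\zeta'\sim\mathcal N(0,I_j)$ is independent of $\zeta$. Since $\|Y\|_F=1$, we have $|\alpha|\ge|s_i|$ and $\alpha^2+\alpha'^2=\|\hat g_i\|^2\ge1$. Now (9) reads $J\le I(t)$, where
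$$J=\int_{\mathbb R^j}\omega(\zeta)\,\mathbb E_{\zeta'}\big(t_i-\|\alpha\zeta+\alpha'\zeta'\|^2\big)_+^q\,d\zeta,$$
$$I(t)=\int_{\mathbb R^j}(t-\|\zeta\|^2)_+^q\,d\zeta=t^{r/2}\pi^{j/2}\frac{\Gamma(q+1)}{\Gamma(r/2+1)}.$$

**Step 3: the case $s_i\ge1/5$.** Using $\omega\le1$ and changing variables,
$$J\le|\alpha|^{-j}I(t_i)\le s_i^{-j}\lambda_i^{-r/2}I(t).$$
The function $j\log s+\frac r2\log\frac{3-s}2$ is concave in $s$ and vanishes at $s=1$. At $s=1/5$ it is at least $-7\log5+36\log\frac75>0$. It is therefore nonnegative on $[1/5,1]$, and $J\le I(t)$.

**Step 4: the case $s_i<1/5$.** Here $\lambda_i>7/5$. For any $0<\theta\le1$, we have $\omega(\zeta)\le\exp(\theta(t-\|\zeta\|^2)/2)$.

If $t\le j$, take $\theta=1$. The density of $V''\hat g_i$ is at most $(2\pi)^{-j/2}$, so
$$J\le \mathrm e^{t/2}I(t_i)\le \mathrm e^{j/2}\lambda_i^{-q}I(t).$$

If $t>j$, take $\theta=j/t$. Then $J\le t_i^q\int\omega\le t_i^q(2\pi \mathrm e\,t/j)^{j/2}$. Since $(\log\Gamma)'(x)\le\log x$, we also have $\Gamma(r/2+1)/\Gamma(q+1)\le(r/2+1)^{j/2}$.

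In both cases,
$$\frac J{I(t)}\le\lambda_i^{-q}\Big(\frac{\mathrm e(r+2)}j\Big)^{j/2}\le\Big(\frac57\Big)^q\Big(\frac{\mathrm e(2q+9)}7\Big)^{7/2}.$$
The second inequality uses $r+2\le2q+9$ and the fact that $(\mathrm eK/j)^{j/2}$ increases in $j$ for $j<K$. The last expression decreases in $q$ for $q\ge36$. At $q=36$ it is less than $1$, because
$$\tfrac72\big(1+\log\tfrac{81}7\big)<12.08<12.11<36\log\tfrac75 .$$
This proves (9), and with it the lemma. ∎
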